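# Optimal Excess Risk Rates for Spectral Clustering Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Ouyang and Liu bound the excess risk of relaxed RatioCut and relaxed NCut by $O(BK/\sqrt n)$ under regularity assumptions on the weight function. Here $K$ is the number of clusters and $B$ bounds the squared eigenfunctions. We determine the optimal rates for weight functions that are only bounded and measurable. First, with an eigengap $\gamma$, ordinary spectral clustering has excess risk $O(K/(n\gamma))$ for large $n$, with an explicit constant. Second, without a gap, a corrected out-of-sample extension attains $O(K\sqrt{\log n/n})$. The factor $B$ disappears for NCut, and for RatioCut it survives only in an additive term $KB\log n/n$. Third, minimax lower bounds match both rates and show that the logarithm is necessary.

## 1 Introduction

Spectral clustering replaces a graph-cut problem by an eigenvalue problem [von Luxburg, 2007]. The lowest eigenvectors of a graph Laplacian embed the sample, and a rounding step turns the embedding into a partition. To cluster new points, the eigenvectors must be extended to functions. The excess risk measures how far these functions are from optimal for the population.

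Much of the theory concerns the convergence of isolated eigenpairs [von Luxburg et al., 2008; Rosasco et al., 2010]. Li et al. [2023] initiated the study of the excess risk of the relaxed problems and stated bounds of order $BK/\sqrt n$. They need a reproducing kernel Hilbert space (RKHS), a uniform bound on the empirical eigenfunctions and, for NCut, $d+1$ derivatives of the weight function in dimension $d$. They give no lower bound. Appendix A discusses other work.

We show that $1/\sqrt n$ is the correct rate neither for a fixed, well-posed problem nor in the worst case. The worst case presents three difficulties:

1. An indefinite, nonsmooth weight function provides no RKHS.
2. The unnormalized Laplacian has an essential spectrum, near which the usual extension divides by almost zero.
3. Extended eigenvectors may be nearly linearly dependent, so controlling them separately does not control their span.

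We address these with a weak residual estimate, a correction on fresh data and a small randomization. Our contributions are:

- We prove a dimension-free $1/n$ bound for the standard algorithm, with no smoothness or eigenfunction assumption.
- We give an algorithm with gap-free guarantees, including for RatioCut at its essential spectrum.
- We prove matching minimax lower bounds in both regimes.

## 2 Preliminaries

Let $\rho$ be a probability measure on a Borel set $\mathcal X\subseteq\mathbb R^d$. Let $W:\mathcal X^2\to[0,1]$ be symmetric and measurable, and write $W_x=W(\cdot,x)$. The sample $x_1,\dots,x_n$ is i.i.d. from $\rho$, with empirical measure $\rho_n$.

The norm of $H=L^2(\rho)$ is $\|\cdot\|$. On $\mathbb R^n$ we use $\langle v,v'\rangle_n=\frac1n\sum_i v_iv_i'$, and we restrict functions to the sample when needed. Put
$$Tf(x)=\langle W_x,f\rangle,\qquad \hat Tv=\frac1n\sum_iv_iW_{x_i},\qquad m=T1,\qquad\hat m=\hat T1.$$
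The graph Laplacian is $\mathbf Lv=\hat mv-\hat Tv$, evaluated on the sample. The following notation covers both problems.

| | $w$ | $\hat w$ | $w_y$ | $q$ | $\hat q$ | $c$ |
|---|---|---|---|---|---|---|
| RatioCut | $1$ | $1$ | $1$ | $m$ | $\hat m$ | $1$ |
| NCut | $m$ | $\hat m$ | $W_y$ | $1$ | $1$ | a positive lower bound on $m$ |

Write $\langle f,g\rangle_w=\langle f,wg\rangle$, $\mathcal L=w^{-1}(m-T)$ and $A_\lambda=m-\lambda w-T$. The relaxed population problem minimizes
$$F(U)=\frac12\sum_{k=1}^K\iint W(x,y)(u_k(x)-u_k(y))^2\,d\rho(x)\,d\rho(y)=\sum_{k=1}^K\langle u_k,\mathcal Lu_k\rangle_w$$
over $w$-orthonormal families $U=(u_1,\dots,u_K)$.

**Labels.** We allow randomized embeddings. Each point carries an independent uniform label $\omega\in[0,1]$, which $W$ ignores but $u_k$ may use. On this larger space $\mathcal L$ has spectrum in $[0,2]$, and its essential spectrum starts at $q_*=\operatorname{ess\,inf}q$. Let $\lambda_1\le\lambda_2\le\dots\le q_*$ be its min–max values. The optimal value is $F^*=\sum_{k\le K}\lambda_k$, and the eigengap is $\gamma=\lambda_{K+1}-\lambda_K$. Labels change none of these numbers when $\rho$ has no atoms. Otherwise they can only lower the benchmark $F^*$.

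**Excess risk.** The constraint depends on the unknown $\rho$, and ignoring it would let one lower $F$ by shrinking $U$. We therefore let $\mathcal R(U)$ be the value of $F$ at a $w$-orthonormal basis of $\operatorname{span}U$, with the worst value $2K$ assigned to linearly dependent families. The excess risk is
$$\mathcal E(U)=\mathcal R(U)-F^*\ge0.$$
For feasible $U$, this is the excess risk considered by Li et al. [2023].

**The standard algorithm.** Solve $\mathbf Lv_k=\hat\lambda_k\hat wv_k$, with increasing eigenvalues and $\langle v_j,\hat wv_k\rangle_n=\delta_{jk}$. The Nyström extension $\check U$ consists of
$$\check u_k=\frac{\hat Tv_k}{\max\{\hat m-\hat\lambda_k\hat w,\ 1/n\}},\qquad k\le K.\tag{1}$$
The floor $1/n$ is only a safeguard against small denominators. Apart from it, (1) is the extension of Li et al. [2023] for NCut and of von Luxburg et al. [2008] for RatioCut. Whenever an algorithm is undefined, its output is arbitrary.

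## 3 Excess Risk Bounds

Throughout, $n\ge2$, $\delta\in(0,1)$ and
$$\eta=C_0\sqrt{\log(n/\delta)/n}.$$
The constants $C_0$ and $\kappa$ are absolute. The constant $C$ and the constants hidden in $\lesssim$ depend only on $c$.

### 3.1 Relaxed RatioCut

**Theorem 1.** *If $\gamma>0$, then with probability at least $1-\delta$,*
$$\mathcal E(\check U)\le\frac{4\log(4/\delta)}{n}\sum_{k=1}^K\frac{\lambda_k}{\lambda_{K+1}-\lambda_k}+C\gamma^{-\kappa}\eta^3.$$

**Remark 1.** The leading term is at most $4F^*\log(4/\delta)/(n\gamma)$, so it improves as the clusters separate. Theorem 1 of Li et al. [2023] has rate $n^{-1/2}$ and assumes that $m(x)\mathbf 1\{x=y\}-W(x,y)$ is continuous. For continuous positive $W$, that assumption forces every point of $\mathcal X$ to be isolated. This is why we use (1) in place of their RatioCut extension.

The next result concerns the output $\hat U$ of the algorithm in Section 4, which uses $2n$ points. It makes no assumption on $\rho$.

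**Theorem 2.** *With probability at least $1-\delta$, simultaneously for all $B$ and all orthonormal $U$ satisfying $\frac1K\sum_ku_k^2\le B$ pointwise,*
$$\mathcal R(\hat U)\le F(U)+CK\eta+6KB\eta^2.$$
*In particular, if a population minimizer has $\|u_k\|_\infty^2\le B$ for all $k$, then*
$$\mathcal E(\hat U)\lesssim K\sqrt{\frac{\log(n/\delta)}n}+\frac{KB\log(n/\delta)}n.$$

**Remark 2.** Only the comparator has to be bounded, and the algorithm does not know $B$. A bound $BK/\sqrt n$ is vacuous once $B\gg\sqrt n$, whereas Theorem 2 is informative for all $B\ll n/\log n$. Bounded orthonormal families are dense, so taking $\delta=1/n$ also gives $\mathcal E(\hat U)\to0$ in probability for every $W$ and $\rho$. This includes the case $\lambda_K=q_*$, where a minimizer need not exist.

### 3.2 Relaxed NCut

Here we assume only $m\ge c>0$. Assumption 1 of Li et al. [2023] requires $W\ge c$ and $W\in C_b^{d+1}$.

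**Theorem 3.** *If $\gamma>0$, then with probability at least $1-\delta$,*
$$\mathcal E(\check U)\le\frac{4\log(4/\delta)}{cn}\sum_{k=1}^K\frac{\lambda_k}{\lambda_{K+1}-\lambda_k}+C\gamma^{-\kappa}\eta^3.$$

**Theorem 4.** *For every $K$, with probability at least $1-\delta$,*
$$\mathcal E(\hat U)\le CK\sqrt{\log(n/\delta)/n}.$$

Two consequences hold for both problems. The first removes the eigengap from the fast rate.

**Corollary 1.** *For fixed $W,\rho,K$ with $\lambda_K<q_*$, we have $\mathcal E(\check U)=O_P(1/n)$, even if $\lambda_K=\lambda_{K+1}$.*

**Corollary 2.** *Let $\ddot U$ consist of the $w$-normalized indicators of a partition into $K$ sets, and let $F^*_{\rm cut}$ be the infimum of $F$ over such families. For every $U$,*
$$F(\ddot U)-F^*_{\rm cut}\le2\mathcal E(U)+8\sum_k\operatorname{dist}_w(\ddot u_k,\operatorname{span}U)^2.$$

**Remark 3.** The new rates therefore pass to the discrete solution, up to the rounding error. This error enters quadratically, whereas it enters Theorems 2 and 4 of Li et al. [2023] linearly.

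### 3.3 Lower Bounds

**Theorem 5.** *Let $K\ge2$. In each case below there is a weight function $W\ge1/4$ on a finite set with the following property. For every estimator $U$ based on $n$ points, possibly randomized and knowing $W$, some $\rho$ satisfies the stated conclusion. The constant $c_1>0$ is absolute.*

*(a) For either problem, if $10^5K\le B\le n/\log n$: a population minimizer has $\|u_k\|_\infty^2\le B$ for all $k$, and*
$$\mathbb E\,\mathcal E(U)\ge c_1K\sqrt{\log(B/K)/n}.$$

*(b) For either problem, if $n^{-1/2}\le\gamma_0\le1/(16\sqrt K)$: the eigengap is at least $\gamma_0$, and $\mathbb E\,\mathcal E(U)\ge c_1K/(n\gamma_0)$.*

*(c) For RatioCut with no restriction: $\mathbb E\,\mathcal E(U)\ge(K-1)/4$.*

**Remark 4.** Fix $a>0$ and take $\delta=1/n$. For large $n$, the minimax excess risk is $\Theta(K\sqrt{\log n/n})$ in both of the following settings:

- NCut with fixed $c\le1/2$ and $2\le K\le n^{1-a}$.
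- RatioCut with $K\ge2$ and $Kn^a\le B\le\sqrt{n/\log n}$.

Integrating Theorems 1 and 3 over $\delta$ matches part (b) as $n\to\infty$. Part (c) shows that $B$ cannot be removed entirely from Theorem 2.

## 4 Algorithm

The algorithm uses a second independent sample $y_1,\dots,y_n$, with empirical measure $\rho_n'$. Let $\varepsilon_k(\omega)$ be the Rademacher functions, which attach independent random signs to each point. Define
$$\ell^\lambda_yg=(W_y-\lambda w_y)\,g-g(y)W_y,\qquad\text{so that}\qquad\int\ell_y^\lambda g\,d\rho(y)=A_\lambda g.$$

**Algorithm 1 (corrected extension).**

1. *Trim.* Let $\theta$ be the $\lceil n\eta^2\rceil$-th smallest value of $\hat q(x_i)$, and let $\mathcal I=\{i:\hat q(x_i)\ge\theta\}$. Put $\Omega=\{\hat q\le\theta+3\eta\}$ and $\psi=\mathbf 1_\Omega/\sqrt{\rho_n'(\Omega)}$.
2. *Diagonalize.* Compute $(\hat\lambda_k,v_k)$ as in Section 2, using the principal submatrix of $\mathbf L$ on $\mathcal I$. Extend $v_k$ by zero, and set $\hat\lambda_k=\infty$ for $k>|\mathcal I|$. Call $k\le K$ *active* if $\Delta_k:=\theta-\hat\lambda_k\ge8\eta/c$.
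3. *Extend and correct.* For active $k$, with $\mathrm i=\sqrt{-1}$, compute
$$g_0=\frac{\hat Tv_k}{\max\{\hat m-\hat\lambda_k\hat w,\ c\Delta_k/2\}},\qquad g_t=g_{t-1}+\frac{\mathrm i}{n\Delta_k}\ell_{y_t}^{\hat\lambda_k}g_{t-1},\qquad u_k=\operatorname{Re}\frac1n\sum_{t=0}^{n-1}g_t.$$
4. *Output.* For active $k$, set $\hat u_k=u_k+\sigma_k\psi\varepsilon_k$ with $\sigma_k=\sqrt{\eta/\Delta_k}$. Otherwise set $\hat u_k=\psi\varepsilon_k$.

**Remark 5.** For NCut, $\theta=1$, $\psi=1$ and nothing is trimmed. The imaginary step keeps the recursion stable although $A_\lambda$ is indefinite. After the eigendecomposition, computing the numbers $g_{t-1}(y_t)$ costs $O(n^2K)$. Each new point is then embedded in time $O(nK)$.

## 5 Conclusions

Relaxed spectral clustering has excess risk of order $K/(n\gamma)$ under an eigengap and $K\sqrt{\log n/n}$ in the worst case, without smoothness or positive definiteness. The gap-free bounds are proved for Algorithm 1, and we do not claim them for the extension (1). When $B/K$ is subpolynomial in $n$, our upper and lower bounds differ by a factor of at most $\sqrt{\log n}$. In particular, we do not obtain a gap-free $n^{-1/2}$ bound for constant $B$. We have not optimized $\kappa$ or the dependence on $c$.

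## A Related Work

The closest work is Li et al. [2023]. Terada and Yamamoto [2019] study the unrelaxed kernel NCut. Von Luxburg et al. [2008] identified the obstruction caused by the essential spectrum. They and Rosasco et al. [2010] prove $n^{-1/2}$ convergence of isolated eigenspaces for smooth weights. Squaring such bounds leads to $1/n$ rates whose constants depend on smoothness and dimension. Theorems 1 and 3 remove this dependence and give the optimal leading order. Divol [2026] controls eigenvalues and in-sample eigenvectors under gap, doubling and Poincaré conditions. First-order expansions for kernel matrices appear in Koltchinskii [1998] and Bae and Polonik [2026].

Slow and fast rates are known for PCA [Blanchard et al., 2007; Reiß and Wahl, 2020]. Identity (10) below is the Reiß–Wahl decomposition.

For bounded-entry matrices, Bhattacharjee et al. [2021] and Swartworth and Woodruff [2024] estimate eigenvalues from random principal submatrices. We use their incoherence bound and a smooth version of their split into large and small eigenvalues. The small part is handled by decoupling, as in Rudelson and Vershynin [2007]. Bhattacharjee et al. [2026] and Menand and Waingarten [2026] approximate eigenvectors of such matrices. A Laplacian falls outside that model because of its degree term. Step 3 of our algorithm combines an imaginary-step version of the iteration of Oja [1982] with the averaging of Polyak and Juditsky [1992].

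## B Auxiliary Lemmas

We assume $\eta\le c/100$. Otherwise the upper bounds are trivial, since $\mathcal R\le2K$ (for Theorems 1 and 3, see the start of Appendix D).

Call an event *likely* if it fails with probability at most $n^{C'}e^{-n\eta^2/C'}$ for an absolute constant $C'$. An intersection of polynomially many such events is likely. We choose $C_0$ so large that the intersection of all likely events used below has probability at least $1-\delta/2$.

We use three standard tools.

**(T1)** [Pinelis, 1994, Theorem 3.4, in Bernstein form.] Let $M_t$ be a Hilbert-space martingale starting at zero, with increments bounded by $R$ and conditional second moments summing to at most $V$. Then
$$\mathbb P(\max_t\|M_t\|\ge z)\le2e^{-z^2/(2V+2Rz/3)}.$$
In particular, for at most $n$ independent centered vectors with $\mathbb E\|Y_i\|^2\le\sigma^2$ and $\|Y_i\|\le R$, it is likely that $\|\frac1n\sum_i Y_i\|\le\eta\sigma+\eta^2R$.

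**(T2)** [Tropp, 2015, Theorem 7.7.1.] Let $X_i$ be independent, centered and self-adjoint, with $\|X_i\|\le R$, $\sum_i\mathbb EX_i^2\preceq\Sigma$ and $\|\Sigma\|\le V$. For $z\ge\sqrt V+R/3$,
$$\mathbb P\Big(\Big\|\sum_iX_i\Big\|>z\Big)\le8\,(1+\operatorname{tr}\Sigma/V)\,e^{-z^2/(2V+2Rz/3)}.$$
This form follows by enlarging $\Sigma$ in one direction to have norm $V$. It extends to separable Hilbert spaces by finite-rank compression.

**(T3)** Let $Y=\sum_{i\ne j}Y_{ij}$ and $Y_{\mathcal S}=\sum_{i\in\mathcal S,\,j\notin\mathcal S}Y_{ij}$. Suppose that $\|Y_{\mathcal S}\|\le n^{O(1)}z$ always, and that $\|Y_{\mathcal S}\|\le z$ is likely for each fixed $\mathcal S$, with the same constants. Then $\|Y\|\le5z$ is likely. Indeed, $Y$ is four times the average of $Y_{\mathcal S}$ over all subsets. Hence $\mathbb E(\|Y\|-4z)_+\le4\max_{\mathcal S}\mathbb E(\|Y_{\mathcal S}\|-z)_+$, and Markov's inequality applies.

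**Lemma 1.** *Fix a measurable map $\chi$ from $\mathcal X$ to the unit ball of a separable Hilbert space, and a function $b$ with $|b|\le1/\eta$. Put $f_h(x)=\langle\chi(x),h\rangle$. It is likely that, for all $h,h'$,*
$$|(\rho_n-\rho)(bf_hf_{h'})|\le\tfrac\eta2\big(\|h\|^2+\|bf_h\|^2\big)^{1/2}\big(\|h'\|^2+\|bf_{h'}\|^2\big)^{1/2}.\tag{2}$$
*The choice $b=1/\eta$ gives*
$$\big|\|f_h\|_n^2-\|f_h\|^2\big|\le\tfrac12\big(\|f_h\|^2+\eta^2\|h\|^2\big).\tag{3}$$

*Proof.* Let $\Sigma=\int b^2\chi\otimes\chi\,d\rho$, $\tilde\chi=(I+\Sigma)^{-1/2}\chi$ and $X=b\,\tilde\chi\otimes\tilde\chi$. Then $\|X\|\le1/\eta$ and $\mathbb EX^2\preceq\Sigma(I+\Sigma)^{-1}$. The latter operator has norm at most $1$ and trace at most $\eta^{-2}$. Apply (T2) to the centered copies of $X$, with $V=n$, $R=2/\eta$ and $z=n\eta/2$. ∎

**Lemma 2.** *The following statements are likely.*

*(a) The set $\mathcal B=\{|\hat m-m|>\eta\}$ contains no $x_i$, and $\rho(\mathcal B)\le n^{-10}$.*

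*(b) For all $t\in\eta\mathbb Z$, $\ |\rho_n(q\le t)-\rho(q\le t)|\le\frac12(\rho(q\le t)+\eta^2)$.*

*(c) The operator $J=T(T^2+\eta^2)^{-1}\hat T$ has norm at most $2$, and for all $v$,*
$$\|(\hat T-TJ)v\|+\|(\hat T-TJ)v\|_n\le18\eta\|v\|_n.$$

*Proof.* For (a), apply Hoeffding's inequality conditionally on each $x_i$. Apply it also at each fixed $x$, and then use Markov's inequality for $\rho(\mathcal B)$. Part (b) is (3) with $\chi=\mathbf 1\{q\le t\}$.

For (c), inequality (3) with $\chi(x)=W_x$ gives $\hat T\hat T^*\preceq\frac32(T^2+\eta^2)$. Hence $\|J\|\le2$, and $\hat T-TJ=\eta^2(T^2+\eta^2)^{-1}\hat T$ has norm at most $2\eta$ as a map into $H$.

Pointwise, $(\hat T-TJ)v(x)=\frac1n\sum_jN(x,x_j)v_j$, where
$$N(x,y)=W(x,y)-\langle W_x,T(T^2+\eta^2)^{-1}W_y\rangle.$$
This kernel is symmetric and $|N|\le1/\eta$. Moreover, $N(\cdot,y)=\eta^2(T^2+\eta^2)^{-1}W_y$ has norm at most $1$.

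Let $x_1',\dots,x_n'$ be an independent sample. By (3) with $\chi=\eta N(\cdot,y)$, it is likely that $\|N(\cdot,y)\|_n^2\le2$ at every $y=x_i'$. Now condition on the first sample. Set $\chi(y)=\frac12(N(y,x_j))_j$ if this vector has $\|\cdot\|_n$-norm at most $1$, and $\chi(y)=0$ otherwise. Then $\|f_v\|\le\eta\|v\|_n$. Applying (3) to the primed sample shows that the matrix $(N(x_i',x_j)/n)$ likely has norm at most $3\eta$.

Each $\mathcal S\times\mathcal S^c$ block of $(N(x_i,x_j)/n)$ is distributed as a submatrix of this matrix. By (T3), the off-diagonal part likely has norm at most $15\eta$. The diagonal contributes at most $1/(n\eta)\le\eta$. ∎

Call $\theta\in[0,1]$ *admissible* if $\mathcal I=\{i:\hat q(x_i)\ge\theta\}$ omits at most $n\eta^2$ indices. Let $\tau$ be the largest multiple of $\eta$ not exceeding $\theta-2\eta$, and let $Z=\{q\le\tau\}$. By Lemma 2(a), no $x_i$ with $i\in\mathcal I$ lies in $Z$. Lemma 2(b) then gives
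$$\rho(Z)\le3\eta^2.\tag{4}$$

**Lemma 3.** *It is likely that there is an operator $S:H\to\mathbb R^n$ of norm at most $2$ with the following property. Let $\theta$ be admissible. Let $(\lambda,v)$ be a normalized eigenpair on $\mathcal I$, as in Step 2, with $\Delta=\theta-\lambda\ge8\eta/c$. Put $A=A_\lambda$ and $g_0=\hat Tv/\max\{\hat m-\lambda\hat w,\,c\Delta/2\}$. Then*
$$\|g_0\|+\Delta\|g_0\|_\infty\lesssim1,\qquad\|A(A^2+\Delta^2)^{-1/2}g_0\|\lesssim\frac\eta\Delta,\qquad\|Sg_0-v\|_n\lesssim\sqrt{\frac\eta\Delta}.$$

*Proof.* **(1) Events.** Let $\bar q=\eta\lceil q/\eta\rceil$. For $s,r\in\eta\mathbb Z\cap[0,1]$ with $r\ge\eta/c$, put
$$a=w(\bar q-s),\qquad b=\mathbf 1\{\bar q-s\ge r\}/a,$$
where $b=0$ if the indicator vanishes. Then $0\le b\le1/(cr)\le1/\eta$. For every such pair, require (2) with $\chi(x)=W_x$ and (3) with $\chi(x)=\eta b(x)W_x$. The latter reads
$$\big|\|bTh\|_n^2-\|bTh\|^2\big|\le\tfrac12\big(\|bTh\|^2+\|h\|^2\big).\tag{5}$$

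Also require (3) for $\chi(x)=\frac c{w(x)}e_{\bar q(x)}\otimes W_x$, where the vectors $e_t$, $t\in\eta\mathbb Z$, are orthonormal. For this last $\chi$, the linear map $(f_h,\eta h)\mapsto(f_h(x_i))_i$ has norm at most $2$. Extend it to the whole direct sum with the same norm, and let $S$ be its restriction to $H$. Then
$$\|Sf_h-f_h\|_n\le2\eta\|h\|.\tag{6}$$
The rest of the proof is deterministic on these events and those of Lemma 2.

**(2) A surrogate for $g_0$.** Choose grid points $s\in[\lambda-\eta,\lambda]$ and $r\in[\Delta/4,\Delta/2]$. Then $b\lesssim1/\Delta$ and $\|A-(a-T)\|\le2\eta$. Outside $Z$ we have $\bar q-s\ge\Delta/2$, so $ab=1$ and $a\ge c\Delta/2$ there. Outside $\mathcal B$, the function $\hat a=\hat m-\lambda\hat w$ is within $3\eta$ of $a$.

Since $\hat w\ge c/2$ on the sample, $\|v\|_n\lesssim1$. Set $g=Jv$, $f=bTg$ and, on the sample, $e=av-Tg$. The vector $\hat av-\hat Tv$ vanishes on $\mathcal I$. Its at most $n\eta^2$ other entries are bounded by $\|v\|_n$. With Lemma 2(c), this gives
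$$\|e\|_n\lesssim\eta,\qquad v-f=be\ \text{ on the sample},\qquad\|v-f\|_n\lesssim\eta/\Delta.$$
Thus $\|f\|\lesssim1$ by (5).

Writing $\hat b=1/\max\{\hat a,c\Delta/2\}$, we have
$$g_0-f=\hat b\,(\hat Tv-Tg)+(\hat b-b)Tg.$$
The first term has norm $\lesssim\eta/\Delta$. The second is pointwise $\lesssim1/\Delta$ on $Z\cup\mathcal B$, a set of mass at most $4\eta^2$. Elsewhere it is at most $3\eta\hat b|f|$ in absolute value. Therefore $\|g_0-f\|\lesssim\eta/\Delta$. Since $|\hat Tv|\le\|v\|_n$, the first claim follows. It suffices to prove the other two claims for $f$.

**(3) The residual.** Suppose $\|h\|\le1$ and $\|Ah\|\le\Delta$. The identity $bTh=abh-b(a-T)h$ gives $\|bTh\|\lesssim1$, and (5) gives $\|bTh\|_n\lesssim1$. Moreover, $\|af-\hat Tv\|\lesssim\eta$ by (4) and Lemma 2(c). Using $\langle h,\hat Tv\rangle=\langle Th,f+be\rangle_n$, we obtain
$$\langle h,Af\rangle=(\rho_n-\rho)(b\,Th\,Tg)+\langle bTh,e\rangle_n+O(\eta)=O(\eta),$$
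where the last step uses (2). Taking $h=\Delta(A^2+\Delta^2)^{-1/2}h_0$ for arbitrary unit $h_0$ proves the second claim.

**(4) Recovering $v$.** In the notation of (6), $f=f_h$ with $h=c^{-1}\sum_{t\ge s+r}(t-s)^{-1}e_t\otimes g$. Since
$$\|h\|^2\lesssim\sum_{l\ge0}(r+l\eta)^{-2}\lesssim\frac1{\eta\Delta},$$
inequality (6) and the bound on $\|v-f\|_n$ prove the third claim. ∎

**Lemma 4.** *It is likely that every active $k$ satisfies $\|A_{\hat\lambda_k}u_k\|\lesssim\eta$ and $\|Su_k-v_k\|_n\lesssim\sigma_k$.*

*Proof.* Condition on a first sample satisfying Lemma 3, and drop the index $k$. Put
$$\alpha=\frac1{n\Delta},\qquad\Gamma=I+\mathrm i\alpha A,\qquad\xi_t=(\ell_{y_t}-A)g_{t-1},\qquad M=\max\{\|g_0\|,\Delta\|g_0\|_\infty\}\lesssim1.$$
Because $\|A\|\le2$ and $n\alpha^2\le1/64$, we have $\|\Gamma^t\|\le2$ for $0\le t\le n$. Also $\|\Gamma^{-1}\|\le1$. The multiplier $W_y-\lambda w_y$ is real and bounded by $1$. Hence
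$$g_t=\Gamma^t\Big(g_0+\mathrm i\alpha\sum_{j\le t}\Gamma^{-j}\xi_j\Big),\qquad\|g_t\|_\infty\le2\Big(\|g_0\|_\infty+\alpha\sum_{j\le t}|g_{j-1}(y_j)|\Big).\tag{7}$$

Stop at the first $t$ with $\|g_t\|>4M$ or $\|g_t\|_\infty>12M/\Delta$. Consider the three stopped martingales with increments
$$\xi_j,\qquad\Gamma^{-j}\xi_j,\qquad|g_{j-1}(y_j)|-\|g_{j-1}\|_{L^1(\rho)}.$$
The increments are bounded by $48M/\Delta\le6M/\eta$, and their conditional second moments by $64M^2$. By (T1), all three martingales likely stay below $n\eta M$ up to time $n$. On this event, (7) gives $\|g_t\|\le3M$ and $\|g_t\|_\infty\le12M/\Delta$, up to and including the stopping time. So the process does not stop, and $\|g_t-\Gamma^tg_0\|\le2M\eta/\Delta$.

For $z\in[-2,2]$ and $t\le n$,
$$|(1+\mathrm i\alpha z)^t-1|\le\min\{3,\,2|z|/\Delta\}\lesssim|z|/\sqrt{z^2+\Delta^2}.$$
Lemma 3 now gives $\|g_t-g_0\|\lesssim\eta/\Delta$. Thus $\|u-g_0\|\lesssim\eta/\Delta$, which proves the second claim. Summing the recursion gives
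$$A\,\frac1n\sum_{t<n}g_t=-\mathrm i\Delta(g_n-g_0)-\frac1n\sum_{t\le n}\xi_t.$$
The right side has norm $\lesssim\eta$. Take real parts and a union bound over the at most $n$ active indices. ∎

## C Proof of Theorems 2 and 4

Consider a linearly independent family $(f_k)$ with $w$-Gram matrix $G$. Its dual basis $f^k=\sum_j(G^{-1})_{kj}f_j$ satisfies $\|f^k\|_w^2=(G^{-1})_{kk}$. For any numbers $t_k$, the trace of $\mathcal L$ compressed to the span equals
$$\sum_kt_k+\sum_k\langle f^k,A_{t_k}f_k\rangle.\tag{8}$$
The same identity holds on the sample.

**(1) The function $\psi$.** At least $n\eta^2$ sample points have $q\le\theta+\eta$. Lemma 2(b) gives $\rho(q\le\theta+2\eta)\ge\eta^2/3$, and Lemma 2(a) then gives $\rho(\Omega)\ge\eta^2/4$. By Chernoff's bound, it is likely that $\frac12\le\|\psi\|^2\le2$. Since $q\le\theta+4\eta$ on $\Omega\setminus\mathcal B$,
$$\bar\theta:=\langle\psi,q\psi\rangle_w/\|\psi\|_w^2\le\theta+5\eta.$$
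We have $T(\psi\varepsilon_k)=0$. The functions $\psi\varepsilon_k$ are orthogonal to each other and to $H$, both for the inner product and for the quadratic form of $\mathcal L$. Each inactive index therefore contributes exactly $\bar\theta$ to $\mathcal R(\hat U)$.

**(2) Conditioning.** In this step all indices are active. Define $Yf=(\langle Sf,\hat wv_j\rangle_n)_j$ for $f\in H$. Bessel's inequality and Lemma 4 give $\|Y\|\le2$ and $Yu_k=e_k+\sigma_kz_k$, where $e_k$ is a coordinate vector and $|z_k|\lesssim1$.

Extend $Y$ by setting $Y(\psi\varepsilon_k)=-z_k$, and by zero on the remaining orthogonal complement. Then
$$Y\hat u_k=e_k,\qquad\|Y\|_{\rm HS}^2\le4K+2\sum_k|z_k|^2\lesssim K.$$
So the $\hat u_k$ are linearly independent. Let $G$ be their Gram matrix and $Y_k$ the $k$-th coordinate of $Y$. Then
$$(G^{-1})_{kk}=Y_k\hat u^k\le\|Y_k\|\sqrt{(G^{-1})_{kk}/c},$$
and hence $\operatorname{tr}G^{-1}\lesssim K$.

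By Lemma 4,
$$\langle\hat u^k,A_{\hat\lambda_k}\hat u_k\rangle\le C\eta\sqrt{(G^{-1})_{kk}}+(G^{-1})_{kk}\,\sigma_k^2\,\|\psi\|_w^2\,(\bar\theta-\hat\lambda_k).$$
Since $\sigma_k^2(\bar\theta-\hat\lambda_k)\le2\eta$, these terms sum to $O(K\eta)$. Combining (8) with step (1) yields
$$\mathcal R(\hat U)\le\sum_{k\le K}\min\{\hat\lambda_k,\theta\}+CK\eta.$$

**(3) The empirical eigenvalues.** Compress $\mathcal L$ to the functions vanishing on $Z=\{q\le\tau\}$, and let $\mu_k$ be the min–max values of the compression. Its spectrum below $\tau$ is discrete, because $T$ is compact. Let $K'$ be the number of $k\le K$ with $\mu_k\le\tau-4c^{-3/2}\eta$. The corresponding $w$-orthonormal eigenfunctions satisfy
$$\phi_k=\mathbf 1_{Z^c}\frac{T\phi_k}{w(q-\mu_k)},$$
which we take as their pointwise definition. Bessel's inequality gives $\sum_k(T\phi_k(x))^2\le1/c$. Therefore $\sum_{k\le K'}\phi_k(x)^2\le1/(16\eta^2)$, and in particular $K'\le n$.

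The following bounds are likely simultaneously for all grid values of $\tau$. First, (3) with $\chi=4\eta\sqrt w\,(\phi_k)_{k\le K'}$ gives
$$\tfrac{15}{32}|h|^2\le\Big\|\sqrt w\sum_kh_k\phi_k\Big\|_n^2\le2|h|^2.$$
Second, (T1) applied conditionally on $x_i$ gives $|(\hat T-T)\phi_k(x_i)|\lesssim\eta$ for all $i$ and $k\le K'$.

Restrict $\phi_k$ to the sample and set its entries outside $\mathcal I$ to zero. This lowers the displayed quadratic form by at most $|h|^2/16$. Since $\hat w\ge w/2$, the resulting vectors have $\hat w$-Gram matrix at least $I/5$. Zeroing changes $\hat T\phi_k$ by at most $\eta/4$ pointwise. With Lemma 2(a), their residuals under $\mathbf L-\mu_k\hat w$, restricted to $\mathcal I$, therefore have $\|\cdot\|_n$-norm $\lesssim\eta$.

Ky Fan's principle and the sample version of (8) give $\sum_{k\le K'}\hat\lambda_k\le\sum_{k\le K'}\mu_k+CK\eta$. For $K'<k\le K$ we have $\theta\le\min\{\mu_k,\tau\}+C\eta$. Thus
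$$\mathcal R(\hat U)\le\sum_{k\le K}\min\{\mu_k,\tau\}+CK\eta.$$

**(4) The comparator.** Let $U$ be $w$-orthonormal, and put $u_k'=u_k\mathbf 1_{Z^c}$ and $u_k''=u_k\mathbf 1_Z$. The Gram matrix of $U'$ is at most $I$, so Ky Fan's principle gives
$$\tau\sum_k\|u_k'\|_w^2-F(U')\le\sum_{k\le K}(\tau-\mu_k)_+.$$
Equivalently,
$$\sum_{k\le K}\min\{\mu_k,\tau\}\le F(U')+\tau\sum_k\|u_k''\|_w^2.$$
For NCut, $Z$ is empty, and taking the infimum over $U$ proves Theorem 4.

For RatioCut, $F(U')=F(U)-F(U'')+2\sum_k\langle u_k'',Tu_k'\rangle$. Since $|Tu_k'|\le1$, we have $2|\langle u_k'',Tu_k'\rangle|\le\rho(Z)+\|u_k''\|^2$. By (4), the right side of the last display is at most $F(U)+3K\eta^2+6KB\eta^2$. No event used above depends on $U$ or $B$, so Theorem 2 follows. ∎

## D Proof of Theorems 1 and 3

Discard a null set so that $q\ge q_*$ everywhere. For $k\le K$, we have $a_k:=m-\lambda_kw\ge c\gamma$. The $w$-orthonormal eigenfunctions $\phi_k=T\phi_k/a_k$ of $\mathcal L$ satisfy $\sum_{k\le K}\phi_k^2\lesssim\gamma^{-2}$, by Bessel's inequality. In particular, $K\lesssim\gamma^{-2}$.

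Write $O_*(z)$ for a quantity bounded by $C\gamma^{-C'}z$, with $C'$ absolute. Since $\mathcal E\le2K$, we may assume that each $O_*(\eta)$ quantity below is as small as needed. Otherwise the claimed remainder exceeds $2K$, for suitable $C$ and $\kappa$.

Put $\|f\|_\circ=\|f\|+\|f\|_n$ and $D=\hat T-T$, so that $\|Df\|\le\|f\|_\circ$. Define
$$\hat A_k=\hat m-\lambda_k\hat w-\hat T,\qquad\xi_k=\hat A_k\phi_k=\frac1n\sum_j\ell_{x_j}^{\lambda_k}\phi_k.$$
The summands are pointwise centered and bounded by $O_*(1)$.

**(1) Concentration.** By (T1), conditioning on $x_i$ where necessary, and by Lemma 2(a), the following quantities are likely $O_*(\eta)$ for all $k,l\le K$:
$$\|\xi_k\|_\circ,\qquad\langle\phi_k,\hat w\phi_l\rangle_n-\delta_{kl},\qquad\|D(w\phi_l/a_k)\|,\qquad\max_i\|D(W_{x_i}/a_k)\|.$$

It is also likely that $\|D(\xi_k/a_k)\|=O_*(\eta^2)$. To see this, put $\varphi_j=\ell_{x_j}^{\lambda_k}\phi_k/a_k$ and write
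$$D(\xi_k/a_k)=n^{-2}\sum_{i,j}\big(\varphi_j(x_i)W_{x_i}-T\varphi_j\big).$$
The diagonal is $O_*(1/n)$. For fixed $\mathcal S$, the function $\varphi=\frac1n\sum_{j\notin\mathcal S}\varphi_j$ has $\|\varphi\|_\infty=O_*(1)$, and likely $\|\varphi\|=O_*(\eta)$. Conditionally on $\varphi$, (T1) bounds the block sum by $\eta\|\varphi\|+2\eta^2\|\varphi\|_\infty$. Now apply (T3).

**(2) Eigenvalues.** Testing on the restrictions of the $\phi_k$ gives $\hat\lambda_K\le\lambda_K+O_*(\eta)$. We claim that $\hat\lambda_{K+1}\ge\lambda_K+\gamma/2$.

Suppose not, and apply Lemma 3 with $\theta=\min_i\hat q(x_i)\ge\lambda_K+\gamma-\eta$. The first $K+1$ eigenpairs have $\Delta\ge\gamma/4$. Their extensions $g_0$ have residuals $O_*(\eta)$, and $S$ maps them to within $O_*(\sqrt\eta)$ of $v_1,\dots,v_{K+1}$. Their Gram matrix is therefore bounded below by a constant. In this basis, the compression of $\mathcal L$ has matrix $\operatorname{diag}(\hat\lambda_j)+O_*(\eta)$. By Gershgorin's theorem, all its $K+1$ eigenvalues lie below $\lambda_{K+1}$. This contradicts the min–max principle.

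Outside $\mathcal B$, the denominator in (1) consequently equals $\hat m-\hat\lambda_j\hat w\ge c\gamma/2$. Thus $\check u_j=v_j$ on the sample, and outside $\mathcal B$ we have $\check u_j=O_*(1)$ and $\hat A_k\check u_j=(\hat\lambda_j-\lambda_k)\hat w\check u_j$. On $\mathcal B$ we have $|\check u_j|\lesssim n$. This set contributes $O_*(n^{-4})$ to the norms below, and we absorb it into the errors.

**(3) Linearization.** Set
$$h_{kj}=\langle\phi_k,\hat wv_j\rangle_n,\qquad f_k=\sum_{j\le K}h_{kj}\check u_j,\qquad d_k=f_k-\phi_k.$$
Symmetry of $\mathbf L$ gives $(\hat\lambda_j-\lambda_k)h_{kj}=\langle\xi_k,v_j\rangle_n$. Using this for $j>K$ gives $\|d_k\|_n=O_*(\eta)$. Using it for $j\le K$ gives, outside $\mathcal B$,
$$(\hat m-\lambda_k\hat w)d_k=\hat Td_k+\hat wz_k-\xi_k,\qquad z_k=\sum_{j\le K}\langle\xi_k,v_j\rangle_n\check u_j.$$
Since $|\hat Td_k|\le\|d_k\|_n$, it follows that $\|d_k\|_\circ=O_*(\eta)$.

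The $f_k$ are therefore a nearly orthonormal basis of $\operatorname{span}\check U$, and $z_k=\sum_lt_{kl}f_l$ with $t_{kl}=O_*(\eta)$. So, in the norm $\|\cdot\|_\circ$,
$$a_kd_k=\hat Td_k+w\sum_lt_{kl}\phi_l-\xi_k+O_*(\eta^2).\tag{9}$$
Divide by $a_k$ and apply $D$. Because $\|D(\hat Td_k/a_k)\|\le\|d_k\|_n\max_i\|D(W_{x_i}/a_k)\|$, step (1) gives $\|Dd_k\|=O_*(\eta^2)$. In $H$, we may thus replace $\hat T$ by $T$ in (9).

Let $\Pi$ be the $w$-orthogonal projection onto the complement of $\phi_1,\dots,\phi_K$. Then
$$\Pi d_k=-(\mathcal L-\lambda_k)^{-1}\Pi(\xi_k/w)+O_*(\eta^2).$$

**(4) The risk.** A change of basis $I+O_*(\eta)$ turns $(f_k)$ into $(\phi_k+r_k)$, where $r_k\in\operatorname{ran}\Pi$ and $r_k=\Pi d_k+O_*(\eta^2)$. The Gram matrix of this basis is $I+(\langle r_k,r_l\rangle_w)$. The matrix of the quadratic form is $\operatorname{diag}(\lambda_k)+(\langle r_k,\mathcal Lr_l\rangle_w)$. Expanding the inverse Gram matrix gives
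$$\mathcal E(\check U)=\sum_k\langle r_k,(\mathcal L-\lambda_k)r_k\rangle_w+O_*(\eta^4)=\sum_k\big\|(\mathcal L-\lambda_k)^{-1/2}\Pi(\xi_k/w)\big\|_w^2+O_*(\eta^3).$$
The last sum is the squared norm of an average of $n$ i.i.d. centered vectors, each of norm $O_*(1)$. It remains to bound their second moment.

For RatioCut, $\ell_y^{\lambda_k}\phi_k(x)$ is the centered version of $W(x,y)(\phi_k(x)-\phi_k(y))$. Since $W^2\le W$, we get $\mathbb E_y\|\ell_y^{\lambda_k}\phi_k\|^2\le2\lambda_k$. For NCut,
$$\mathbb E_y\|\ell_y^{\lambda_k}\phi_k/w\|_w^2\le\frac1c\iint W(x,y)\big((1-\lambda_k)\phi_k(x)-\phi_k(y)\big)^2\,d\rho\,d\rho=\frac{1-(1-\lambda_k)^2}c\le\frac{2\lambda_k}c.$$
In both cases the second moment is at most $V=\frac2c\sum_k\lambda_k/(\lambda_{K+1}-\lambda_k)$. By (T1), with probability at least $1-\delta/2$, the average has norm at most $\sqrt{2V\log(4/\delta)/n}+O_*(\eta^2)$. Squaring proves both theorems. ∎

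## E Proof of Corollaries 1 and 2

Let $U$ be linearly independent, and let $P$ be the $w$-orthogonal projection onto its span. For $t\in[\lambda_K,\lambda_{K+1}]$ we have $F^*=Kt-\operatorname{tr}(t-\mathcal L)_+$. Hence
$$\mathcal E(U)=\|(\mathcal L-t)_+^{1/2}P\|_{\rm HS}^2+\|(t-\mathcal L)_+^{1/2}(I-P)\|_{\rm HS}^2.\tag{10}$$

For Corollary 1, take $t=\lambda_K$. Let $K_-$ and $K_+$ be the numbers of eigenvalues that are $<t$ and $\le t$, respectively. Both are finite. The spans of the Nyström extensions are nested. So the first term of (10) is at most the excess risk with $K_+$ clusters. The second is at most the excess risk with $K_-$ clusters, and it vanishes if $K_-=0$. Both problems have a positive gap, so Theorem 1 or 3 applies.

Corollary 2 is trivial if $U$ is linearly dependent. Otherwise, let $\ddot P$ project onto $\operatorname{span}\ddot U$. By (10) and the triangle inequality,
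$$\sqrt{\mathcal E(\ddot U)}\le\sqrt{\mathcal E(U)}+\sqrt2\,\|P-\ddot P\|_{\rm HS}.$$
Square this, and use $\|P-\ddot P\|_{\rm HS}^2=2\sum_k\operatorname{dist}_w(\ddot u_k,\operatorname{span}U)^2$ and $F^*\le F^*_{\rm cut}$. ∎

## F Proof of Theorem 5

**(1) Construction.** A point is a pair $(z,s)$, where $s$ is an independent uniform sign. The coordinate $z$ is a *hub* $j\in\{1,\dots,M\}$, a *leaf* $\zeta\in\{\pm1\}^M$, or a dummy symbol. Hub $j$ has mass $p_j$, with $\sum_jp_j\le1/4$. The leaves are uniform with total mass $1/2$, and the dummy takes the rest. Put
$$W((z,s),(z',s'))=\tfrac12+\tfrac14ss'Q(z,z'),$$
where $Q(j,\zeta)=Q(\zeta,j)=\zeta_j$ and $Q=0$ on all other pairs.

Then $m\equiv1/2$. Passing from RatioCut to NCut doubles the eigenvalues, the excess risk and the squared eigenfunctions. It therefore suffices to treat RatioCut.

The nonzero eigenvalues of $T$ are $1/2$, on the constants, and $\pm\sqrt{p_j/32}$. The unit eigenfunction for $+\sqrt{p_j/32}$ is
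$$\varphi_j^{p_j}=s\big(\mathbf 1\{z=j\}/\sqrt{2p_j}+\zeta_j\mathbf 1\{z\text{ is a leaf}\}\big).$$

We use $p_j\in\{p,(1+\beta)p\}$ with $\beta\le1$, and call hubs of the larger mass *heavy*. Making $l$ light hubs heavy changes the law of one observation by
$$\mathrm{KL}\le\chi^2\le lp\beta^2+4(lp\beta)^2\le2lp\beta^2.\tag{11}$$

Let $\rho_0$ have no heavy hub, and let $\nu$ be its restriction to the hubs and leaves. Every $\rho$ in the family dominates $\nu$. The constant function and the eigenfunctions above have squared $\nu$-norm at least $1/2$, and those belonging to different hubs are $\nu$-orthogonal to each other and to the constants.

Let $P$ and $P^*$ be the $\nu$-orthogonal projections onto $\operatorname{span}U$ and onto the optimal span. The projection $P$ has rank at most $K$ and does not depend on the unknown $\rho$. By (10) with $t=\lambda_{K+1}$,
$$\mathcal E(U)\ge\gamma\sum_{k\le K}\operatorname{dist}_\rho(\phi_k,\operatorname{span}U)^2\ge\tfrac\gamma2\,(K-\operatorname{tr}PP^*).\tag{12}$$
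This also holds for linearly dependent $U$, for which $\mathcal E(U)\ge K$. We regard any random seed as part of the data, and put $K'=K-1$.

**(2) Part (a).** Take $p=1/B$, $N=\lfloor B/(8K)\rfloor\ge e^8$, $M=K'N$ and $\beta^2=\log N/(8np)\le1$. The total hub mass is at most $1/4$. For either problem, the optimal eigenfunctions have squares at most $B$.

Split the hubs into $K'$ groups of size $N$. Independently in each group $k$, make one uniformly chosen hub $j_k$ heavy. Then
$$\gamma=(\sqrt{1+\beta}-1)\sqrt{p/32}\gtrsim\sqrt{\log N/n}.$$

Let $\pi_j\in[0,1]$ be the squared cosine of the $\nu$-angle between $\varphi_j^{(1+\beta)p}$ and $\operatorname{span}U$. Orthogonality gives $\sum_j\pi_j\le K$. If the data are drawn from $\rho_0$ independently of $(j_k)$, the inequality $N^\pi\le1+N\pi$ gives $\mathbb E\prod_kN^{\pi_{j_k}}\le e^K$. Under the true joint law, the Donsker–Varadhan inequality and (11) therefore give
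$$\log N\cdot\mathbb E\sum_k\pi_{j_k}\le2nK'p\beta^2+K=\tfrac14K'\log N+K.$$
Hence $\mathbb E\sum_k\pi_{j_k}\le K'/2$. By (12), the average excess risk is at least $\gamma K'/4$, which proves (a).

**(3) Part (b).** Take $M=K'$, $p=32\gamma_0^2$ and $\beta^2=1/(4np)\le1$. The total hub mass is at most $1/4$, and $\gamma\ge\gamma_0$. Make each hub heavy independently with probability $1/2$.

Let $\pi_j$ now denote the posterior probability that hub $j$ is heavy. By (11) and Pinsker's inequality, configurations differing in one hub give sample laws at total variation distance at most $1/2$. So $\mathbb E\min\{\pi_j,1-\pi_j\}\ge1/4$, and $\mathbb E\,\pi_j(1-\pi_j)\ge1/8$.

The two candidate eigenfunctions for a hub make a $\nu$-angle $\vartheta$ with $\sin\vartheta\gtrsim\beta$. The posterior mean of $P^*$ has eigenvalue $1$ on the constants and one $2\times2$ block for each hub. That block has trace $1$ and determinant $\pi_j(1-\pi_j)\sin^2\vartheta$. Its smaller eigenvalue lies between this determinant and $1/2$. Ky Fan's principle gives
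$$\mathbb E\,(K-\operatorname{tr}PP^*)\ge\tfrac18K'\sin^2\vartheta.$$
By (12), the average excess risk is $\gtrsim\gamma_0K\beta^2\gtrsim K/(n\gamma_0)$.

**(4) Part (c).** Let $\mathcal X=\{0,1\}$, with $W(0,0)=1$ and $W=1/2$ elsewhere, and let $\rho(\{1\})=t$. For $t=0$ we have $F^*=K'$. For $t>0$ we have $q_*=1/2$, so $F^*\le K'/2$.

Let $\alpha$ be the probability that the output on the all-zero sample is linearly dependent under $t=0$. The expected excess risk at $t=0$ is at least $\alpha K$. For any other output, the risk converges as $t\downarrow0$ to its value at $t=0$, which is at least $K'$. The probability of the all-zero sample tends to $1$. By Fatou's lemma, the lower limit of the expected excess risk is at least $(1-\alpha)K'/2$. Since
$$\max\{\alpha K,\ (1-\alpha)K'/2\}\ge K'/3>K'/4,$$
some $t$ satisfies (c). ∎
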